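# Order, Settling Time and Noise Gain of Causal Ideal Internal Dynamics Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal ideal internal dynamics (IID) generator computes a bounded solution of an unstable differential equation from past values of its forcing term. We ask how many states and how much time it needs to keep the effect of a bounded perturbation small. The equation is fixed, linear and controllable. Its scalar forcing term is a sum of $m$ sinusoids with known frequencies in a fixed nonresonant band.

For independent uniformly distributed frequencies, with high probability, we determine up to constant factors the least peak noise gain of linear generators, time-varying or not, of each order $r\ge m^7$. For $r\le e^m$ it is $(m/\log r)^{\theta/2}$ times an explicit logarithmic factor. Here $\pi\theta$ is the largest angle that the band subtends at an eigenvalue in the closed right half-plane. The same law, with $T$ in place of $r$, governs arbitrary causal generators with settling time $T\ge m^3$. A gain independent of $m$ therefore requires exponential settling time and, for linear generators, exponential order. In contrast, a piecewise linear generator of order $4m+1$ achieves such a gain asymptotically, for all distinct frequencies in the band.

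**Keywords:** Nonminimum-phase systems, ideal internal dynamics, causal case, peak-to-peak gain, performance limitations.

## I. Introduction

Output tracking for a nonminimum-phase system requires a bounded reference for its unstable internal state. In the linear case, this reference is a bounded solution of

$$\dot\eta=A\eta+N\xi, \tag{1}$$

and is called the ideal internal dynamics (IID) [1]. If the future of $\xi$ is known, stable inversion computes it [2]. Otherwise one usually assumes that $\xi$ comes from an exosystem and passes it through a causal generator [3], [4].

Quan and Cai [4] gave a linear generator whose order exceeds the combined order of (1) and the exosystem by one. It permits singular $A$, and it is tuned by $\mathcal H_2/\mathcal H_\infty$ optimization against a perturbation of $\xi$. They stress its small number of differential equations, and they note that a bounded perturbation leaves its state bounded. This suggests asking whether a small order is compatible with a small error bound.

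*Noise Gain Problem: Given $A$, $N$ and an exosystem with $m$ frequencies, find the least factor by which a causal IID generator amplifies bounded perturbations, when its order or its settling time is prescribed.*

Several neighboring results are known. Causal approximation of an anticausal filter over a whole band amplifies noise [5]. Such trade-offs are governed by harmonic measure, both in feedback design [6] and in analytic continuation [7]. An exosystem, however, imposes only finitely many interpolation conditions, and these can be met with an $\mathcal H_\infty$ norm independent of $m$ (Remark 1). Extrapolation bounds for sums of $m$ sinusoids, with an optimal exponent, were recently proved in [8]. They use a mean-square norm and do not concern the order of a filter.

For peak norms, random power sums give lower bounds in the related problem of Schäffer on matrix inverses [9], and worst-case identification can take exponential time [10]. Exactly $\ell_1$-optimal linear state feedback can require high order [11], while nonlinear state feedback can be static [12]. In Banach space theory, exponential dimension bounds are known for well-bounded operators on $L_1$ and $C(K)$ that preserve a Euclidean subspace [13]. To our knowledge, the joint dependence of the IID noise gain on the exosystem, the order and the settling time has not been determined.

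In this paper we determine it up to constant factors for random frequencies, once the order or settling time exceeds a fixed power of $m$. For the worst frequencies, we determine the linear gain up to one logarithmic factor at every order $r\ge3m$, for large $m$. The lower bounds apply to every tuning of the generator in [4], and also to time-varying gains. Finally, we show that one adaptive dead zone removes the need for a large order.

## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

The following assumptions hold throughout.

- The pair $A\in\mathbb R^{n\times n}$, $N\in\mathbb R^n$ is controllable, and $A$ is not Hurwitz.
- A band $\mathcal I=[\Omega_1,\Omega_2]$ with $0\le\Omega_1<\Omega_2$ is fixed. The matrix $A$ has no eigenvalue in $i\mathcal W$, where $\mathcal W=\mathcal I\cup(-\mathcal I)$.
- The exosystem is $\dot w=Sw$, $\xi=E^Tw$, with $E=(1,0,\dots,1,0)^T$. The matrix $S$ is block diagonal with blocks $\begin{bmatrix}0&\omega_k\\-\omega_k&0\end{bmatrix}$. The frequencies $\omega_1,\dots,\omega_m\in\mathcal I$, $m\ge2$, are positive, distinct and known.

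Positive constants $c,C$ depend only on $A,N,\mathcal I$ and may change from line to line. The symbol $\asymp$ denotes two-sided bounds with such constants. For vectors, $\|\cdot\|$ is the maximum norm, and $|\cdot|_1,|\cdot|_2$ are the usual norms. Signals are bounded Borel functions with the supremum norm $\|\cdot\|_\infty$.

Put $G(s)=(sI-A)^{-1}N$, and let $\mathcal X$ be the space of outputs of the exosystem. A signal in $\mathcal X$ and its IID are

$$\xi(t)=\operatorname{Re}\sum_k a_ke^{i\omega_kt},\qquad \eta_\xi(t)=\operatorname{Re}\sum_k a_kG(i\omega_k)e^{i\omega_kt}=\Pi w(t), \tag{2}$$

where $\Pi S=A\Pi+NE^T$.

A *generator* is any causal map from the measurement $z=\xi+\varepsilon$ on $[0,\infty)$ to an estimate $\hat\eta$. Its *gain* is the least $\gamma$ such that

$$\limsup_{t\to\infty}\ \sup_{\|\varepsilon\|_\infty\le\delta}\|\hat\eta(t)-\eta_\xi(t)\|\le\gamma\delta\qquad\text{for all }\xi\in\mathcal X,\ \delta\ge0. \tag{3}$$

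It achieves $\gamma$ with *settling time* $T$ if $\|\hat\eta(t)-\eta_\xi(t)\|\le\gamma\|\varepsilon\|_\infty$ for all $\xi$, all $\varepsilon$ and all $t\ge T$.

A *linear generator of order $r$* has the form

$$\dot x=A_g(t)x+N_g(t)z,\qquad \hat\eta=C_g(t)x+D_g(t)z,\qquad x(0)=0\in\mathbb R^r,$$

with locally bounded measurable coefficients. Let $\gamma_{\rm TV}(r)$ be the infimum of the gains of linear generators of order at most $r$. Let $\gamma_{\rm TI}(r)\ge\gamma_{\rm TV}(r)$ be the infimum over the stable time-invariant ones. If a stable filter agrees with $G$ at all $\pm i\omega_k$, its gain is the largest $\mathcal L_1$ norm of a component of its impulse response.

### B. Preliminary Results

Write $\|\xi\|_T=\max_{-T\le t\le0}|\xi(t)|$, and define

$$\gamma_*=\sup_{0\ne\xi\in\mathcal X}\frac{\|\eta_\xi(0)\|}{\|\xi\|_\infty},\qquad \Gamma(T)=\sup_{0\ne\xi\in\mathcal X}\frac{\|\eta_\xi(0)\|}{\|\xi\|_T}.$$

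The first lemma is a standard optimal recovery argument [14].

*Lemma 1.* Every generator has gain at least $\gamma_*$, and $c\le\gamma_*\le C$. The least $\gamma$ achievable with settling time $T$ is $\Gamma(T)$.

*Proof.* The signals $\pm\xi$ with perturbations $\mp\xi$ give the same measurement. Since $\eta_\xi$ is almost periodic, (3) implies $\|\eta_\xi(0)\|\le\gamma\|\xi\|_\infty$. A single sinusoid gives $\gamma_*\ge\min_{\mathcal I}\|G(i\omega)\|>0$. On $\mathcal W$, the function $G(i\omega)$ agrees with a smooth compactly supported function. That function has an integrable inverse Fourier transform, so $\gamma_*\le C$.

Cancelling $\pm\xi(\cdot-T)$ only on $[0,T]$ shows that settling time $T$ forces $\gamma\ge\Gamma(T)$. Conversely, by the Hahn–Banach theorem, each component of $\eta_\xi(0)$ equals $\int_0^T\xi(-\tau)\,d\mu(\tau)$ for a measure of total variation at most $\Gamma(T)$. Convolution with these measures is the required generator. $\square$

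To state the results, introduce

$$u(s)=\frac1\pi\int_{\mathcal W}\frac{d\omega}{s-i\omega},\qquad u'(s)=-\frac{2(\Omega_2-\Omega_1)(s^2-\Omega_1\Omega_2)}{\pi(s^2+\Omega_1^2)(s^2+\Omega_2^2)}. \tag{4}$$

The function $u$ is odd and holomorphic off $i\mathcal W$. For $\operatorname{Re}s>0$, the number $\pi\operatorname{Re}u(s)\in(0,\pi)$ is the total angle that $i\mathcal W$ subtends at $s$. On the imaginary axis, $\operatorname{Re}u$ vanishes off $i\mathcal W$. At interior points of $i\mathcal W$ its limit is $1$ from the right and $-1$ from the left.

For each eigenvalue $\lambda$ of $A$ with $\operatorname{Re}\lambda\ge0$, let $q_\lambda$ be its multiplicity. There is one exception: at $\lambda=\sqrt{\Omega_1\Omega_2}$, where $u'$ has a simple zero, $q_\lambda$ is half the multiplicity, rounded up. Let $\theta$ be the maximum of $\operatorname{Re}u(\lambda)$ over these eigenvalues, and let $q$ be the largest $q_\lambda$ among the maximizers. For $R\ge1$, set

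$$\Phi(R)=\begin{cases}R^\theta(\log eR)^{\,q-(1+\theta)/2},&\theta>0,\\ (\log eR)^q,&\theta=0.\end{cases} \tag{5}$$

This function increases to infinity, and $\Phi(2R)\le C\Phi(R)$. Given $R$, we always define $\beta\ge1$ by $\sqrt\beta\,e^\beta=eR$. Then $\beta\asymp\log eR$, and $\Phi(R)\asymp\beta^{q-1/2}e^{\theta\beta}$ when $\theta>0$.

The next lemma provides an approximate causal filter for the whole band. The one after it provides a signal with a small past and a large IID.

*Lemma 2.* For each $R\ge1$ there is $h:[0,\infty)\to\mathbb R^n$, with Laplace transform $H$, such that

$$\int_0^\infty(1+t/\beta)^2\|h(t)\|\,dt\le C\Phi(R), \tag{6}$$

and such that $\Delta(\omega)=G(i\omega)-H(i\omega)$ satisfies

$$\|\Delta(\omega)\|+\beta^{-1}\|\Delta'(\omega)\|\le C\Phi(R)/R,\qquad\omega\in\mathcal W. \tag{7}$$

*Proof.* See Appendix A.

*Lemma 3.* Let $\omega$ be uniformly distributed on $\mathcal I$. For each sufficiently large $R$ there is a measurable $b:\mathcal I\to\mathbb C$ with $|b|\le R$ such that

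$$\big|\operatorname{Re}\mathbb E[b(\omega)e^{i\omega t}]\big|\le1\quad(t\le0),\qquad \big\|\operatorname{Re}\mathbb E[b(\omega)G(i\omega)]\big\|\ge c\Phi(R).$$

*Proof.* See Appendix B.

## III. The Least Noise Gain of Causal IID Generators

Put

$$R_m(x)=\max\left\{1,\sqrt{m/\log x}\right\}.$$

The underlying idea is that $m$ random sinusoids can imitate a band-limited signal for a time $T$, with relative accuracy about $1/R_m(T)$. During that time a generator effectively faces the whole band. A rank argument then shows that a linear generator with $r$ states gains at most a constant factor from any longer past than $mr^2$.

*Theorem 1.* Let $\omega_1,\dots,\omega_m$ be independent and uniformly distributed on $\mathcal I$. With probability at least $1-Cm^{-1/5}$, the following statements hold simultaneously.

i) For all $r\ge m$ and $T\ge m$,

$$\gamma_{\rm TV}(r)\ge c\,\Phi(R_m(r)),\qquad \Gamma(T)\ge c\,\Phi(R_m(T)).$$

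ii) For all $r\ge m^7$ and $T\ge m^3$,

$$\gamma_{\rm TI}(r)\le C\,\Phi(R_m(r)),\qquad \Gamma(T)\le C\,\Phi(R_m(T)).$$

*Proof.* See Appendices C and D.

In particular, fix any $\gamma$ and let $m$ be large. On the event of Theorem 1, a linear generator with gain at most $\gamma$ has at least $e^{c_\gamma m}$ states, where $c_\gamma>0$ does not depend on $m$. Any generator that achieves $\gamma$ has settling time at least $e^{c_\gamma m}$. In the range of part ii), time variation improves the linear gain by at most a constant factor.

We next consider arbitrary frequencies. Here the gain is lowered by enlarging the internal model to contain sums and differences of the frequencies. Such enlarged models are familiar from nonlinear regulation [15], although our problem is linear.

*Theorem 2.* For every exosystem as in Section II and every integer $1\le\nu\le m$, there is a stable time-invariant linear generator of order at most

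$$\binom{2m+2\nu-2}{2\nu-1}+Cm^{3/4}\log^2(em)$$

whose gain is at most $C\Phi(R)\sqrt{\min\{\nu,\log eR\}}$, where $R=\sqrt{m/\nu}$. In particular, order $2m+o(m)$ suffices for gain $C\Phi(\sqrt m)$.

*Proof.* See Appendix E.

Together, the two theorems show that random frequencies are nearly the worst ones.

*Theorem 3.* Let $m$ be sufficiently large, $r\ge3m$ and $R=R_m(r)$. With suprema taken over all exosystems with $m$ frequencies as in Section II,

$$c\,\Phi(R)\le\sup_S\gamma_{\rm TV}(r)\le\sup_S\gamma_{\rm TI}(r)\le C\,\Phi(R)\log eR.$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound, apply Theorem 2 with $\nu=\lceil c_1m/(R^2\log eR)\rceil$, where $c_1>0$ is a small absolute constant. If $\nu=1$, the order is at most $3m$. Otherwise the order is at most $(16m/\nu)^{2\nu}$, and

$$2\nu\log\frac{16m}{\nu}\le\frac{4c_1m}{R^2\log eR}\log\frac{16R^2\log eR}{c_1}\le\frac m{R^2}\le\log r.$$

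Since $m/\nu\le CR^2\log eR$, the gain is at most $C\Phi(R)(\log eR)^{(1+\theta)/2}$. $\square$

*Remark 1.* Without a constraint on the poles, the $\mathcal H_2$ and $\mathcal H_\infty$ criteria do not detect this growth. Put $\omega_{-k}=-\omega_k$, and choose vectors $d_k$ so that

$$\sum_{1\le|k|\le m}\frac{\sigma d_k}{s+\sigma-i\omega_k}$$

agrees with $G$ at every $i\omega_k$. As $\sigma\downarrow0$, the interpolation matrix tends to the identity, so $d_k\to G(i\omega_k)$. The $\mathcal H_2$ norm of this generator tends to zero, and its $\mathcal H_\infty$ norm tends to $\max_k|G(i\omega_k)|_2\le C$.

## IV. Design of a Nonlinear IID Generator

For $d\ge0$, let $\operatorname{dz}_d(e)=\operatorname{sign}(e)\max\{|e|-d,0\}$. Consider the generator

$$\begin{aligned}
\dot v&=Sv+Ep,& p&=\operatorname{dz}_d(z-E^Tv),\\
\dot d&=-\sigma d+|p|,\\
\dot{\bar v}&=S\bar v+\mu(v-\bar v),\qquad&\hat\eta&=\Pi\bar v,
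\end{aligned} \tag{8}$$

with zero initial state. It has order $4m+1$, and its right-hand side is piecewise linear and Lipschitz on the invariant set $d\ge0$. It uses no bound on the perturbation.

Observers with dynamically adjusted dead zones appear in [16], and the last equation is a form of iterate averaging [17]. What we add is the following gain bound.

*Theorem 4.* For every exosystem as in Section II and every $\rho_0>0$, there are $\sigma,\mu>0$ such that (8) has gain at most $(2+\rho_0)\gamma_*$. Its state is bounded for every bounded perturbation. If $\varepsilon=0$, then $\dot{\hat\eta}-A\hat\eta-N\xi\to0$.

*Proof.* See Appendix F.

By Lemma 1, this gain is bounded independently of $m$. It is within a factor $2+\rho_0$ of the best gain of any generator.

*Remark 2.* The parameters in Theorem 4 depend on the exosystem, and the transient can be long. This is unavoidable even if exact settling is not required. Suppose that a generator satisfies

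$$\|\hat\eta(T)-\eta_\xi(T)\|\le\gamma\|\varepsilon\|_\infty+m^{-1/2}\|\xi\|_\infty$$

for all $\xi,\varepsilon$ at some integer time $T\ge m$. On the event of Lemma 4 in Appendix C, applying the argument of Lemma 1 to the signal $\xi_0$ gives $\gamma\ge c\Phi(R_m(T))-C$.

## V. Examples

We use the two system matrices of [4], now driven by $m$ frequencies as in Theorem 1. Fix $B\ge7$. Constants in this section may depend on $B$.

*Example 1.* Let $A=0$, $N=1$ and $\mathcal I=[1/2,2]$. Then $\theta=0$ and $q=1$. By Theorems 1 and 2, the least linear gain has order $\log m$ for all $3m\le r\le m^B$.

*Example 2.* Take the frozen matrix of the second example of [4], with

$$A=\begin{bmatrix}0&1\\-1&1\end{bmatrix},\qquad N=\begin{bmatrix}1\\2\end{bmatrix},\qquad\mathcal I=[0,1].$$

The eigenvalues $e^{\pm i\pi/3}$ lie on the circle with diameter $[-i,i]$. Hence $\theta=1/2$, $q=1$ and $\Phi(R)=R^{1/2}(\log eR)^{1/4}$. The logarithms cancel at polynomial orders, giving

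$$\gamma_{\rm TV}(r)\asymp\gamma_{\rm TI}(r)\asymp m^{1/4},\qquad m^7\le r\le m^B.$$

For $C\le\gamma\le cm^{1/4}$, the least linear order that achieves gain $\gamma$ satisfies $\log r\asymp m\gamma^{-4}\log\gamma$.

In both examples, (8) has bounded gain with $4m+1$ states.

## VI. Conclusions

For random frequencies in a nonresonant band, one function $\Phi$ describes how the least noise gain depends on the order of a linear generator and on the settling time of any generator. Nonlinearity removes the cost in order, but the cost in time remains.

The bounds match up to constants for $r\ge m^7$ and $T\ge m^3$. For $3m\le r<m^7$, and for worst-case frequencies, our bounds on the linear gain leave a gap of at most one logarithmic factor.

## VII. Appendix

### A. Proof of Lemma 2

By partial fractions, it suffices to treat a term $(s-\lambda)^{-j}$, where $j$ is at most the multiplicity of $\lambda$. Since $G$ is real and $\mathcal W$ is symmetric, we may take the real part of $h$ at the end. Terms with $\operatorname{Re}\lambda<0$ are realized exactly.

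Let $\operatorname{Re}\lambda\ge0$. Below we choose a causal $f$ whose transform $F$ is holomorphic and nonzero at $\lambda$. The function

$$(Df)(t)=-\int_t^\infty e^{\lambda(t-\tau)}f(\tau)\,d\tau,\qquad t\ge0,$$

has transform $(F(s)-F(\lambda))/(s-\lambda)$. Thus the transform of $D^lf$ is $F(s)(s-\lambda)^{-l}$ minus its principal part at $\lambda$.

Let $Q(s)=\sum_{l<j}Q_l(s-\lambda)^l$ be the Taylor polynomial of $1/F$, and put $h=-\sum_{l<j}Q_lD^{j-l}f$. Since $FQ=1+O((s-\lambda)^j)$,

$$(s-\lambda)^{-j}-H(s)=F(s)Q(s)(s-\lambda)^{-j}. \tag{9}$$

*Case $\operatorname{Re}\lambda>0$.* Take

$$F(s)=\frac{(s^2+\Omega_1^2)^3(s^2+\Omega_2^2)^3}{(s+1)^{13}}\,e^{-\beta u(s)}.$$

The poles of $u'$ are simple and lie at the band edges. For $k\le3$, therefore, $e^{\beta u}F^{(k)}$ is a polynomial in $\beta$ of degree at most $k$ whose coefficients are stable, strictly proper rational functions. Also, $|e^{-\beta u}|\le1$ in the right half-plane. The Paley–Wiener theorem gives $\|t^kf\|_{\mathcal L_2}\le C\beta^k$ for $k\le3$. By the Cauchy–Schwarz inequality,

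$$\int_0^\infty(1+t/\beta)^2|f|\le\|(1+t/\beta)^3f\|_{\mathcal L_2}\,\|(1+t/\beta)^{-1}\|_{\mathcal L_2}\le C\sqrt\beta.$$

The operator $D$ multiplies this weighted norm by at most $1/\operatorname{Re}\lambda$.

The $l$th derivative of $e^{\beta u}$ at $\lambda$ is $e^{\beta u(\lambda)}$ times a polynomial in $\beta$. Its degree is at most $l$, and at most $\lfloor l/2\rfloor$ if $u'(\lambda)=0$. Hence

$$|Q_l|\le C\beta^{q_\lambda-1}e^{\beta\operatorname{Re}u(\lambda)}\le C\Phi(R)/\sqrt\beta,$$

which proves (6). On $i\mathcal W$ we have $|F|+|F'|/\beta\le Ce^{-\beta}$, so (9) proves (7).

*Case $\operatorname{Re}\lambda=0$.* Fix $L>0$ such that $|1+L(s-\lambda)|\ge e$ on $i\mathcal W$, and take $F(s)=(1+L(s-\lambda))^{-\lceil\beta\rceil}$. Then $|Q_l|\le C\beta^l$. The function $|f|$ is a gamma density, whose $k$th moment is $O(\beta^k)$ for fixed $k$.

Since $\int t^k|Df|\le\int t^{k+1}|f|$, the left side of (6) is at most $C\beta^j\le C\Phi(R)$. By (9), the left side of (7) is at most $C\beta^{j-1}e^{-\beta}\le C\Phi(R)/R$. $\square$

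### B. Proof of Lemma 3

Let $\lambda$ attain $\theta$ and $q$. We construct a bounded holomorphic function $\Psi$ on $\mathbb C\setminus i\mathcal W$ that is $O(|s|^{-2})$ at infinity. Write $\Psi_\pm(\omega)$ for its limits at $i\omega$ from the right and from the left. We require:

1. $|\Psi_\pm|\le CR$ on $\mathcal W$.
2. $\left|\int_{\mathbb R}\Psi_-(\omega)e^{i\omega t}d\omega\right|\le C$ for all $t$.
3. $|\Psi^{(l)}(\lambda)|\ge c\Phi(R)$ for some $l$ smaller than the multiplicity of $\lambda$.

These properties suffice. Put $g=\Psi_+-\Psi_-$, which vanishes off $\mathcal W$. For $t\le0$, closing the contour to the right gives $\int_{\mathbb R}\Psi_+e^{i\omega t}d\omega=0$. Property 2 then gives $\left|\int_{\mathcal W}ge^{i\omega t}d\omega\right|\le C$. The residue theorem outside $i\mathcal W$ gives

$$\frac1{2\pi}\int_{\mathcal W}g(\omega)G(i\omega)\,d\omega=-\Psi(A)N.$$

The vector $\Psi(A)N$ depends linearly on the derivatives of $\Psi$ at the eigenvalues, of orders below their multiplicities. By controllability, this linear map is an isomorphism. Thus $\|\Psi(A)N\|\ge c\Phi(R)$. Multiply $\Psi$ by a unimodular constant so that the largest component is real. Then $b(\omega)=c\,(g(\omega)+\overline{g(-\omega)})$, with $c$ small, satisfies the lemma.

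*Case $\theta>0$.* Fix a nonzero, even, smooth function $\chi\ge0$ supported in the interior of $\mathcal W$. Put

$$\kappa(s)=\int\frac{\chi(\omega)\,d\omega}{s-i\omega},\qquad \Psi=\sqrt\beta\,\kappa^2e^{\beta u}.$$

The function $\kappa$ is bounded, odd and $O(1/s)$ at infinity, and $\operatorname{Re}\kappa(\lambda)>0$. Property 1 follows from $\operatorname{Re}u\le1$. For large $\beta$, property 3 follows from the leading power of $\beta$ in $\Psi^{(l)}(\lambda)$. Here we take $l=q-1$ if $u'(\lambda)\ne0$, and $l=2(q-1)$ otherwise.

It remains to check property 2. On $\mathcal W$ we have $|\Psi_-|\le C\sqrt\beta e^{-\beta}$. Off $\mathcal W$, write $u(i\omega)=i\psi(\omega)$ with $\psi$ real. Then

$$\psi''(\omega)=-\frac2\pi\int_{\mathcal W}\frac{dy}{(\omega-y)^3}.$$

Thus $|\psi''|\ge c|\omega|^{-3}$ for $|\omega|>\Omega_2$. If $\Omega_1>0$, then $\psi''(0)=0$ and $\psi'''\ge c$ on $(-\Omega_1,\Omega_1)$, so $|\psi''|\ge c|\omega|$ there.

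Van der Corput's lemma [18, Ch. VIII] states that if $\varphi$ is real and $|\varphi''|\ge M$ on an interval $J$, then

$$\left|\int_Je^{i\varphi}f\right|\le CM^{-1/2}\left(\sup_J|f|+\int_J|f'|\right).$$

Apply it with $\varphi=\beta\psi+\omega t$ and $f=\kappa(i\omega)^2$. For $j\ge0$, the range $2^j<|\omega|/\Omega_2<2^{j+1}$ contributes at most $C\beta^{-1/2}2^{3j/2-2j}$. If $\Omega_1>0$, then $\kappa(0)=0$, and the range $2^{-j-1}<|\omega|/\Omega_1<2^{-j}$ contributes at most $C\beta^{-1/2}2^{j/2-2j}$. Summing over $j$ proves property 2.

*Case $\theta=0$.* Now $u(\lambda)$ is imaginary, and $u'(\lambda)\ne0$ by (4). Take

$$\Psi(s)=\frac{\big(e^{\beta(u(s)-u(\lambda))/2}-1\big)^2}{\beta(s-\lambda)^2}.$$

Property 1 is immediate. Property 2 follows by integrating

$$|\Psi_-(\omega)|\le C\min\{\beta,\ \beta^{-1}|i\omega-\lambda|^{-2}\}.$$

As $\beta\to\infty$, the function $\beta^{-1}\Psi(\lambda+x/\beta)$ converges locally uniformly to $(e^{u'(\lambda)x/2}-1)^2/x^2$. All Taylor coefficients of this limit are nonzero. Hence $|\Psi^{(q-1)}(\lambda)|\asymp\beta^q$, which is property 3. $\square$

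### C. Proof of Theorem 1, Part i)

We first transfer Lemma 3 to the random exosystem. The proof of (11) adapts Wootters' $\ell_1$ argument for list decoding [19].

*Lemma 4.* There are constants $C_0$ and $R_1>1$ such that the following holds with probability at least $1-C/m$. For every integer $T\ge m$ with $R=R_m(T)\ge R_1$, some $\xi_0\in\mathcal X$ satisfies

$$\|\xi_0\|_\infty\le\sqrt m,\qquad\|\xi_0\|_T\le C_0,\qquad\|\eta_{\xi_0}(0)\|\ge c\Phi(R), \tag{10}$$

$$\sum_{j=1}^T\big|\operatorname{dz}_{C_0}(\xi_0(\tau-j))\big|\le C\sqrt{mT}\qquad\text{for all }\tau\in\mathbb R. \tag{11}$$

*Proof.* Take $b$ from Lemma 3, and set

$$\xi_0(t)=\frac1m\operatorname{Re}\sum_kb(\omega_k)e^{i\omega_kt},\qquad C_0=10+\Omega_2.$$

Then $\|\xi_0\|_\infty\le R\le\sqrt m$, since we may assume that $m$ is large. By Hoeffding's inequality, $\xi_0(t)$ differs from its mean by more than $4$ with probability at most $2e^{-8m/R^2}=2T^{-8}$. Apply this on a grid of mesh $1/T$ in $[-T,0]$, and use $|\dot\xi_0|\le\Omega_2T$ between grid points. In the same way, $\eta_{\xi_0}(0)$ is within a constant of its mean. For large $R_1$, this proves (10) except with probability $CT^{-2}$.

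For $x\in\mathbb R^T$, let $P_x(\omega)=\sum_jx_je^{-ij\omega}$. Let $\mathcal F$ be either $\{\operatorname{Re}P_x:|x|_1\le1\}$ or $\{\operatorname{Im}P_x:|x|_1\le1\}$, and put

$$V=\sup_{f\in\mathcal F}\Big(\frac1m\sum_k|f(\omega_k)|-\mathbb E|f(\omega)|\Big).$$

Let $\epsilon_k$ be independent random signs. The symmetrization and contraction inequalities [20] give the first bound in

$$\mathbb EV\le2\,\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_k\epsilon_kf(\omega_k)\le2\sqrt{\frac{2\log 2T}m}\le\frac4R.$$

The second bound is the sub-Gaussian maximal inequality, applied to the $2T$ vertices of the $\ell_1$ ball.

Changing one frequency changes $V$ by at most $1/m$. The bounded differences inequality [20] therefore gives $\mathbb P(V>5/R)\le e^{-2m/R^2}=T^{-2}$. Also, $\mathbb E|P_x|\le C|x|_2$ by Parseval's identity. Outside an event of probability $2T^{-2}$, for all $x$ and $\tau$,

$$\sum_jx_j\xi_0(\tau-j)\le\frac Rm\sum_k|P_x(\omega_k)|\le CR|x|_2+10|x|_1.$$

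Take $x_j=\operatorname{sign}\xi_0(\tau-j)$ where $|\xi_0(\tau-j)|>C_0$, and $x_j=0$ elsewhere. Subtracting $C_0|x|_1$ gives (11). Finally, sum the failure probabilities over $T\ge m$. $\square$

*Proof of part i).* Work on the event of Lemma 4. Whenever the relevant value of $R_m$ is bounded by a constant, the claim follows from $\gamma_*\ge c$. Otherwise, (10) applied at $\lceil T\rceil$ gives the bound on $\Gamma(T)$.

Now consider a linear generator of order at most $r$ with finite gain $\gamma$. Set $T=mr^2$ and $R=R_m(T)\asymp R_m(r)$. We may assume $R\ge R_1$. Choose a component of $\eta_{\xi_0}(0)$ of largest modulus, and change the sign of $\xi_0$ if necessary to make it positive.

For $t_0>0$ and $1\le j\le T$, let $\ell_j(z)$ be that component of the generator's output at time $t_0+j$. Put $\xi_j=\xi_0(\cdot-t_0-j)$. Noise-free convergence is uniform on bounded subsets of the finite-dimensional space $\mathcal X$. By (3), we can therefore fix $t_0$ so large that

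$$\|\ell_j\|\le2\gamma,\qquad\ell_j(\xi_j)\ge c\Phi(R),\qquad j=1,\dots,T.$$

Define inputs $p_j=\operatorname{dz}_{C_0}(\xi_j)\mathbf 1_{[0,t_0]}$ and the $T\times T$ matrix $M_{kj}=\ell_k(p_j)$. This matrix has three properties.

- Its rank is at most $r$. Indeed, $p_j$ affects outputs after $t_0$ only through $x(t_0)$.
- Its diagonal entries are at least $c\Phi(R)-2C_0\gamma$. Indeed, (10) gives $|\xi_j-p_j|\le C_0$ on $[0,t_0+j]$, and the generator is causal.
- Its absolute row sums are at most $2\gamma\big\|\sum_j|p_j|\big\|_\infty\le C\gamma\sqrt{mT}$, by (11).

Thus $M$ has at most $r$ nonzero eigenvalues, each of modulus at most $C\gamma\sqrt{mT}$. Consequently,

$$T\big(c\Phi(R)-2C_0\gamma\big)\le\operatorname{tr}M\le Cr\gamma\sqrt{mT}=C\gamma T.$$

This gives $\gamma\ge c\Phi(R)$. $\square$

### D. Proof of Theorem 1, Part ii)

The error of the filter in Lemma 2 will be corrected by a Riesz product, the classical tool for Sidon inequalities. We may assume that $m$ is large.

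*Lemma 5.* Fix $m^3\le T\le e^m$ and a measurable $b:\mathcal I\to\mathbb C$ with $|b|\le1$. Put $R=R_m(T)$. With probability at least $1-CmT^{-2/5}$, every $\xi$ of the form (2) satisfies

$$|a|_2\le2\|\xi\|_T,\qquad\Big|\operatorname{Re}\sum_ka_kb(\omega_k)\Big|\le CR\|\xi\|_T. \tag{12}$$

*Proof.* Consider the Gram matrix of the functions $e^{\pm i\omega_kt}$ for normalized measure on $[-T,0]$. Each off-diagonal entry is bounded by $\min\{1,2/(T|y|)\}$, where the frequency difference $y$ has bounded density. Its mean square is therefore at most $C/T$. Except with probability $Cm^2/T\le CmT^{-2/5}$, the matrix is within $1/2$ of the identity in Frobenius norm. This proves the first inequality.

Put $\alpha=1/(7R)$ and

$$f_t(\omega)=1+2\alpha\operatorname{Re}(b(\omega)e^{i\omega t})>0,\qquad g_t(\omega)=f_t(\omega)\big(e^{-i\omega t}-\alpha b(\omega)\big).$$

Both $f_t-1$ and $g_t$ are combinations of $e^{il\omega t}$, $l\in\{-2,-1,1\}$, with bounded coefficients that depend only on $\omega$. For each bounded function $k(\omega)$, Plancherel's theorem gives

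$$\int_{\mathbb R}\Big(|\mathbb E[(f_t-1)k]|^2+|\mathbb E[g_tk]|^2\Big)dt\le C\sup|k|^2. \tag{13}$$

In particular, the deterministic set $J=\{t\in[0,T]:|\mathbb Ef_t-1|\le1/(2m)\}$ has measure at least $T-Cm^2\ge T/2$. Define

$$P(t)=\prod_{k=1}^mf_t(\omega_k),\qquad Z=\frac1T\int_JP(t)\,dt,\qquad Y_k=\frac1T\int_JP(t)\big(e^{-i\omega_kt}-\alpha b(\omega_k)\big)dt.$$

Then $\mathbb EZ\ge1/4$. For $t,t'\in J$, both $\mathbb E[f_tf_{t'}]$ and $\mathbb Ef_t\,\mathbb Ef_{t'}$ lie in $[0,1+1/m+4\alpha^2]$. Their $(m-1)$th powers are at most $eT^{1/10}$. By independence,

$$\operatorname{Var}Z+\sum_k\mathbb E|Y_k|^2\le\frac{emT^{1/10}}{T^2}\iint_{J^2}\Big(|\operatorname{Cov}(f_t,f_{t'})|+|\mathbb E[g_t\overline{g_{t'}}]|\Big)dt\,dt'.$$

For fixed $t'$, the inner integral is at most $C\sqrt T$, by (13) and the Cauchy–Schwarz inequality. The whole expression is thus at most $CmT^{-2/5}$. With the stated probability, $Z\ge1/8$ and $|Y|_2\le1$. Finally,

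$$\frac1T\int_JP(t)\xi(-t)\,dt=\alpha Z\operatorname{Re}\sum_ka_kb(\omega_k)+\operatorname{Re}\sum_ka_kY_k.$$

The left side has modulus at most $Z\|\xi\|_T$, and the last term has modulus at most $2\|\xi\|_T$. Dividing by $\alpha Z$ proves (12). $\square$

*Proof of part ii).* First let $T=2^jm^3\le e^m$ for an integer $j\ge0$, and let $R=R_m(T)$. Truncate the filter of Lemma 2 to $[0,T]$. By (6) and (7), its error $\Delta_T$ on the band is at most $C\Phi(R)(1/R+\beta^2/T^2)\le C\Phi(R)/R$. Moreover,

$$\eta_\xi(0)=\int_0^Th(t)\xi(-t)\,dt+\operatorname{Re}\sum_ka_k\Delta_T(\omega_k).$$

Apply Lemma 5 to each normalized component of $\Delta_T$. This gives $\Gamma(T)\le C\Phi(R)$. The failure probabilities, summed over $j$, are at most $Cm^{-1/5}$. Since $\Gamma$ is nonincreasing, the bound extends to every $T\ge m^3$.

To obtain a finite order, use the chain

$$\dot x_l=\Lambda(x_{l-1}-x_l),\qquad l=1,2,\dots,\qquad x_0=z, \tag{14}$$

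with $\Lambda\ge1$. The impulse response of each $x_l$ has $\mathcal L_1$ norm one. For real $y$ we have $|(1+iy)^{-1}-e^{-iy}|\le y^2/2$. It follows that

$$\big|(1+i\omega/\Lambda)^{-l}-e^{-i\omega\tau}\big|\le\frac{C(1+\tau)}\Lambda\qquad\text{for }\omega\in\mathcal W,\quad l-1\le\Lambda\tau\le l. \tag{15}$$

Let $T$ be the largest number $2^jm^3$ not exceeding $\min\{r^{3/7},e^m\}$. Take $\Lambda=C'T\sqrt m$, with $C'$ large, and use $\lceil\Lambda T\rceil$ states. Write $x^\xi$ for the steady-state response to $\xi$. By (12), $|a|_1\le2\sqrt m\|\xi\|_T$. Hence, by (15), each value of $\xi$ on $[-T,0]$ is within $\|\xi\|_T/2$ of some $x_l^\xi(0)$. Therefore

$$\|\eta_\xi(0)\|\le\Gamma(T)\|\xi\|_T\le2\Gamma(T)\|x^\xi(0)\|.$$

The Hahn–Banach theorem gives a matrix $C_g$, with absolute row sums at most $2\Gamma(T)$, such that $C_gx^\xi(0)=\eta_\xi(0)$ for all $\xi\in\mathcal X$. By translation invariance, this identity holds at all times. The generator $\hat\eta=C_gx$ has gain at most $2\Gamma(T)\le C\Phi(R_m(r))$. Its order is at most $C\sqrt m\,T^2\le Cr^{13/14}\le r$. $\square$

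### E. Proof of Theorem 2

*Step 1: An approximate filter.* Take $h$ from Lemma 2. Use (14) with $\Lambda=\beta\sqrt m$ and $\lceil\beta^2m^{3/4}\rceil$ states, and give $x_l$ the output weight $\int_{(l-1)/\Lambda}^{l/\Lambda}h$. The impulse response of this filter has $\mathcal L_1$ norm at most $C\Phi(R)$. By (15) and (6), its transfer function $H_0$ satisfies, on $i\mathcal W$,

$$\|H-H_0\|\le\frac C\Lambda\int_0^\infty(1+t)\|h\|+\int_{\beta m^{1/4}}^\infty\|h\|\le\frac{C\Phi(R)}{\sqrt m}.$$

*Step 2: The remaining error.* Let $\mathcal M$ denote the mean of an almost periodic function, and put $\|\xi\|_{(2\nu)}=(\mathcal M\xi^{2\nu})^{1/(2\nu)}$. Let $\ell(\xi)$ be one component of $\operatorname{Re}\sum_ka_k(G-H_0)(i\omega_k)$. We claim that

$$|\ell(\xi)|\le K\|\xi\|_{(2\nu)},\qquad K=C\Phi(R)\sqrt{\min\{\nu,\beta\}}. \tag{16}$$

Since $|a|_1\le\sqrt{2m}\,\|\xi\|_{(2\nu)}$, the term $H-H_0$ contributes at most $C\Phi(R)\|\xi\|_{(2\nu)}$. For the same reason, $\Delta$ contributes at most $C\sqrt\nu\,\Phi(R)\|\xi\|_{(2\nu)}$.

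For the other bound on this last contribution, extend $\Delta$ piecewise linearly from $\mathcal W$ to a function with fixed compact support that still satisfies (7). Plancherel's theorem and the Cauchy–Schwarz inequality, with weight $1+|t|/\beta$, bound the $\mathcal L_1$ norm of its inverse transform by $C\sqrt\beta\,\Phi(R)/R$. Thus $\Delta$ contributes at most $C\sqrt\beta\,\Phi(R)\|\xi\|_\infty/R$.

We now use the tensor-power comparison of norms (cf. [21]). The function $\xi^\nu$ has at most $\binom{2m+\nu-1}{\nu}\le(3em/\nu)^\nu$ frequencies. The Cauchy–Schwarz inequality for its coefficients gives $\|\xi\|_\infty\le\sqrt{3e}\,R\,\|\xi\|_{(2\nu)}$. This proves (16).

*Step 3: Exact correction.* Let $\zeta$ minimize $\mathcal M(\xi^{2\nu})/(2\nu)-\ell(\xi)$ over $\mathcal X$. Then $\ell(\xi)=\mathcal M(\zeta^{2\nu-1}\xi)$ for all $\xi\in\mathcal X$. Taking $\xi=\zeta$ and using (16) gives

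$$\mathcal M|\zeta|^{2\nu-1}\le\|\zeta\|_{(2\nu)}^{2\nu-1}\le K.$$

For $\sigma>0$, define

$$h_1(t)=\sigma e^{-\sigma t}\big(\zeta(-t)^{2\nu-1}+\zeta_\sigma(-t)\big).$$

Here $\zeta_\sigma\in\mathcal X$ is determined by the requirement that $\int_0^\infty h_1(t)\xi(-t)\,dt=\ell(\xi)$ for all $\xi\in\mathcal X$. As $\sigma\downarrow0$, the exponentially weighted means converge to $\mathcal M$, which defines an inner product on $\mathcal X$. Hence $\zeta_\sigma\to0$, and $\|h_1\|_{\mathcal L_1}\le2K$ for small $\sigma$.

The poles of this filter are simple. They have the form $-\sigma+iy$, where $y$ is a sum of $2\nu-1$ of the numbers $\pm\omega_k$, with repetition allowed. There are at most $\binom{2m+2\nu-2}{2\nu-1}$ such sums. Use the same $\sigma$ for all components. Since the input is scalar, the components share one realization of at most this order. Adding it to $H_0$ gives the generator. $\square$

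### F. Proof of Theorem 4

Fix $\xi$, and let $\|\varepsilon\|_\infty\le\delta$. In this proof, constants may depend on $S$. The symbol $o(1)$ denotes a term that tends to zero as $t\to\infty$, uniformly in $\varepsilon$.

*Step 1: Dissipation.* Put $\tilde w=w-v$ and $e=E^T\tilde w+\varepsilon$. Then $\dot{\tilde w}=S\tilde w-Ep$ and $pe=p^2+d|p|$. Define

$$W=\tfrac12|\tilde w|_2^2+\tfrac12(d-\delta)^2,\qquad U=p^2+\tfrac\sigma2d^2.$$

Since $S$ is skew-symmetric,

$$\dot W\le-p^2-\sigma d(d-\delta)\le-U+\tfrac\sigma2\delta^2. \tag{17}$$

*Step 2: Observation over a window.* The norm $|x|_*=\sup_{t\ge0}|E^Te^{St}x|$ is invariant under $e^{St}$, and $\|\Pi x\|\le\gamma_*|x|_*$. Fix $0<\rho\le1$. By compactness of the unit sphere, there are $L,L'>0$ with the following property. For each $x$, some interval in $[0,L]$ of length $L'$ satisfies $(1+\rho)|E^Te^{S\tau}x|\ge|x|_*$ at all of its points.

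For $0\le\tau\le L$, variation of constants, $|e|\le d+|p|$ and $\dot d\le|p|$ give

$$|E^Te^{S\tau}\tilde w(t)|\le\delta+d(t)+|p(t+\tau)|+(m+1)\int_t^{t+L}|p|.$$

Averaging over the interval associated with $\tilde w(t)$ yields

$$|\tilde w(t)|_*\le(1+\rho)(\delta+d(t))+K\Big(\int_t^{t+L}p^2\Big)^{1/2}. \tag{18}$$

The constants $K$ and $L$ do not depend on $\sigma$ or $\mu$.

*Step 3: Boundedness.* We have $d(t+\tau)\ge e^{-\sigma L}d(t)$ for $0\le\tau\le L$. Together with (18), this gives $W(t)\le K_1(\delta^2+\int_t^{t+L}U)$ for some $K_1>1$. By (17),

$$W(t+L)\le(1-K_1^{-1})W(t)+(1+\sigma L/2)\delta^2.$$

Inequality (17) also bounds $W$ on $[0,L]$. Hence $W\le K_2\delta^2+o(1)$, where $K_2$ depends on $\sigma$ but not on $\mu$. Since $S-\mu I$ is Hurwitz, all states of (8) are bounded.

*Step 4: Averaging.* Write $\langle f\rangle(t)=\int_0^t\mu e^{-\mu(t-\tau)}f(\tau)\,d\tau$. Integration by parts gives

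$$\langle-\dot W\rangle\le\mu e^{-\mu t}W(0)+\mu\langle W\rangle\le\mu K_2\delta^2+o(1).$$

Choose $\mu$ so that $\mu K_2\le\rho\sigma/2$. Then (17) implies

$$\langle d^2\rangle\le(1+\rho)\delta^2+o(1),\qquad\langle p^2\rangle\le\sigma\delta^2+o(1). \tag{19}$$

The output error is governed by

$$\tfrac{d}{dt}(w-\bar v)=(S-\mu I)(w-\bar v)+\mu\tilde w. \tag{20}$$

By invariance of the norm, $|w-\bar v|_*\le\langle|\tilde w|_*\rangle+o(1)$. Also, $\langle p^2(\cdot+\tau)\rangle(t)\le\langle p^2\rangle(t+\tau)$ for $\tau\ge0$. Averaging (18), and using (19) and the Cauchy–Schwarz inequality, gives

$$\|\hat\eta-\eta_\xi\|\le\gamma_*\big[(1+\rho)(2+\rho)+K\sqrt{L\sigma}\big]\delta+o(1).$$

Choose first $\rho$ and then $\sigma$ so that the bracket is at most $2+\rho_0$, and then choose $\mu$ as above. This proves the gain bound. If $\delta=0$, then $\tilde w\to0$, and (20) shows that $w-\bar v$ and its derivative tend to zero. Hence $\dot{\hat\eta}-A\hat\eta-N\xi\to0$. $\square$

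## References

[1] S. Gopalswamy and J. K. Hedrick, "Tracking nonlinear non-minimum phase systems using sliding control," *Int. J. Control*, vol. 57, 1993.

[2] S. Devasia, D. Chen and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[3] I. A. Shkolnikov and Y. B. Shtessel, "Tracking in a class of nonminimum-phase systems with nonlinear internal dynamics via sliding mode control using method of system center," *Automatica*, vol. 38, 2002.

[4] Q. Quan and K.-Y. Cai, "A new causal ideal internal dynamics generator," arXiv preprint, January 2014.

[5] N. Dokuchaev, "On predictors for band-limited and high-frequency time series," arXiv:1112.0100.

[6] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[7] Y. Grabovsky and N. Hovsepyan, "Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces," arXiv:1907.13325, and the references therein.

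[8] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501.

[9] E. Gluskin, M. Meyer and A. Pajor, "Zeros of analytic functions and norms of inverse matrices," with an appendix by J. Bourgain, *Israel J. Math.*, vol. 87, 1994.

[10] K. Poolla and A. Tikku, "On the time complexity of worst-case system identification," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[11] I. J. Diaz-Bobillo and M. A. Dahleh, "State feedback $\ell_1$-optimal controllers can be dynamic," *Systems Control Lett.*, vol. 19, 1992.

[12] J. S. Shamma, "Nonlinear state feedback for $\ell^1$ optimal control," *Systems Control Lett.*, vol. 21, 1993.

[13] T. Figiel, W. B. Johnson and G. Schechtman, "Factorizations of natural embeddings of $\ell_p^n$ into $L_r$," I, *Studia Math.*, vol. 89, 1988; II, *Pacific J. Math.*, vol. 150, 1991.

[14] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

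[15] J. Huang, *Nonlinear Output Regulation: Theory and Applications*, SIAM, 2004.

[16] M. Cocetti, S. Tarbouriech and L. Zaccarian, "High-gain dead-zone observers for linear and nonlinear plants," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[17] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[18] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[19] M. Wootters, "On the list decodability of random linear codes with large error rates," in *Proc. ACM STOC*, 2013.

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[21] A. Barvinok, "Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits," *Found. Comput. Math.*, vol. 2, 2002.
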